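# An Algorithm for the *K*th Best Solution of the Resource Allocation Problem in Time Sublinear in *K*

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Deterministic algorithms are given for ranking the solutions of the resource allocation problem whose objective is a sum of $n$ convex functions of one variable. Arithmetic operations and function evaluations are assumed to take constant time. Let $T^*$ be the time needed to find one optimal solution. The $K$th best solution is found in $O(T^*+\min(n,K)\log K+K^{2/3}\log^c K)$ time, where $c$ is an absolute constant. The $K$ best solutions are listed in order in $O(T^*+K\log K)$ time with only $O(n+K^{2/3}\log^c K)$ working space. If order is not required, they are found in $O(T^*+K)$ time. Solutions are reported by compact descriptions of their differences from an optimal solution.

**KEY WORDS AND PHRASES:** resource allocation problem, $K$ best solutions, selection, Monge matrices, computational complexity

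## 1. *Introduction*

We are concerned with the resource allocation problem

$$
P:\quad \text{minimize } z(x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^n x_i=N,\quad x_i\ \text{nonnegative integers}, \tag{1.1}
$$

in which $N$ is a positive integer and each $f_i$ is convex on $[0,N]$. An optimal solution can be found in time polynomial in $n$ and $\log N$ [11], and in fact in $O(n\log(2+N/n))$ time [10]. We write $T^*$ for the time spent on this step, so that $T^*=\Omega(n)$. Arrange the feasible solutions as $x^1,x^2,\ldots$ in nondecreasing order of $z$, breaking ties arbitrarily. Then $x^k$ is called the *$k$th best solution*.

Katoh, Ibaraki, and Mine [15], building on Lawler's partitioning scheme [16], obtained $x^1,\ldots,x^K$ in $O(T^*+K\log K+K\sqrt{n\log n})$ time and $O(K\sqrt{n\log n}+n)$ space. We know of no later bound published for this particular problem, but general techniques developed since then do better (see the survey [8]). If the priority queues of [15] are made persistent [5], and the problem is first reduced to $O(K)$ variables as in [6], the time falls to $O(T^*+K\log K)$. We regard that bound as known. Selection in a heap [9, 14] removes the cost of sorting from many problems of this kind, notably the $K$ shortest paths problem [7]. All these methods visit each of the $K$ solutions, even when only $x^K$ is wanted, and they keep a queue whose size can be proportional to $K$.

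This paper shows that neither is necessary. For an absolute constant $c$, we obtain the following results (Theorem 6.1).

1. The solution $x^K$ can be found in $O(T^*+\min(n,K)\log K+K^{2/3}\log^cK)$ time. After that, any $x^k$ with $k\le K$ can be found in $O(K^{2/3}\log^cK)$ time.
2. The sequence $x^1,\ldots,x^K$ can be listed in $O(T^*+K\log K)$ time and $O(n+K^{2/3}\log^cK)$ working space.
3. The same solutions, up to ties and without their order, can be found in $O(T^*+K)$ time and $O(n+K)$ space.

The second result improves both bounds of [15]. The main advances over the later techniques are the sublinear dependence on $K$ of the time in the first result and of the space in the second.

As in [15], each $f_i$ is evaluated in constant time, and solutions are output in compact form. Arithmetic and comparisons take constant time, and a word holds a real number or an integer of $O(\log(nNK))$ bits. The number $K\ge2$ is given in advance. Working space excludes the output and the space used to find the optimal solution. All algorithms are deterministic. We have not tried to make $c$ small.

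Several ingredients come from earlier work. Cutting a solution into two separately tabulated parts is the idea of Horowitz and Sahni [12], and Schroeppel and Shamir [18] generated sums in order with little space. Selection in totally monotone matrices was studied by Agarwal and Sen [2] and by Chan [4], whose randomized algorithm takes $O(t^{4/3}\log^{O(1)}t)$ expected time on a $t\times t$ matrix. We do not claim that exponent as new. We prove the deterministic, rectangular version that we need, using crossing counts in the manner of Agarwal [1] and the parametric search principle of Megiddo [17]. Our contribution is a decomposition of the $K$ best allocations to which such methods apply.

Section 2 bounds the ways in which the $K$ best solutions can differ from an optimal one. Section 3 outlines the algorithm. Section 4 constructs the decomposition, and Section 5 shows how to search it. Section 6 derives the three results.

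## 2. *Definitions and Basic Properties*

Throughout, $\tilde O(\cdot)$ hides a fixed power of $\log K$, and nothing that depends on $n$ or $N$. We use the parameters

$$
\begin{gathered}
h=2\lceil\log_2K\rceil,\qquad w=4h+8,\qquad B=\max(\lceil K^{1/3}\rceil,h),\\
m=w+B,\qquad M=16h^2B^2,\qquad H=12h^5K .
\end{gathered}\tag{2.1}
$$

Note that $2^h>K$, $K/B\le B^2$, $m\le M$, and $M=\tilde O(K^{2/3})$.

### 2.1 Normalization

Let $x^*$ be an optimal solution, and let $\lambda$ be the maximum of $f_i(x_i^*)-f_i(x_i^*-1)$ over all $i$ with $x_i^*>0$. No transfer of one unit improves $x^*$. Together with convexity, this gives $\lambda\le f_i(x_i^*+1)-f_i(x_i^*)$ whenever $x^*_i<N$. Hence

$$
g_i(v)=f_i(x_i^*+v)-f_i(x_i^*)-\lambda v
$$

is convex and, over the integers, attains its minimum value $0$ at $v=0$. For a feasible solution $x^*+y$ we have $z(x^*+y)=z(x^*)+\sum_i g_i(y_i)$.

We restrict $y_i$ to the *range* $-\min(x_i^*,K)\le y_i\le\min(N-x_i^*,K)$. This does not affect the $K$ smallest objective values. Indeed, a feasible $y$ with some $|y_i|>K$ can be reduced to $0$ by repeatedly removing one positive and one negative unit. The objective never increases along the way, and the last $K+1$ vectors are within range.

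From now on a *vector* is an integer vector within these ranges. Its *sum* is $s(y)=\sum_i y_i$, and it is *balanced* if $s(y)=0$. Its *support* is the set of indices of its nonzero components. It is *on* a set $I$ if its support lies in $I$. We write $e_i$ for a unit vector, and $y_{\le k}$, $y_{>k}$, and so on for restrictions of $y$, with the other components set to zero. The relation $y'\sqsubseteq y$ means that each $y'_i$ lies between $0$ and $y_i$. The letter $\sigma$ denotes a sign $\pm1$.

To remove ties, define the *cost*

$$
G(y)=\sum_iG_i(y_i),\qquad G_i(v)=g_i(v)+\varepsilon^i\,v(2v-1),
$$

where $\varepsilon>0$ is sufficiently small. The function $v(2v-1)$ is strictly convex, and on the integers it is nonnegative and injective. Thus distinct vectors have distinct costs, and the order of costs refines the order of objective values. The number $\varepsilon$ is never computed. Every quantity that we compare is a sum of $O(\log K)$ terms $\pm G_i(v)$, so a comparison is decided lexicographically from the coefficients of $1,\varepsilon,\varepsilon^2,\ldots$ in $\tilde O(1)$ time. A variable keeps its exponent when it is renumbered. We put $G_i(v)=\infty$ outside the range.

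Convexity gives two facts that we use constantly. If $y'\sqsubseteq y$, then $G(y')\le G(y)$. If $\sigma y_i>0$, then subtracting $\sigma e_i$ from $y$ lowers the cost by at least $G_i(\sigma)$.

Call the $K$ cheapest balanced vectors *good*. If there are fewer than $K$ balanced vectors, call all of them good. Every counting argument below rests on the following observation.

> At most $K$ vectors are good, and a balanced vector that costs no more than a good vector is good.

**LEMMA 2.1.** *A good vector has at most $h$ nonzero components.*

PROOF. Suppose that a good vector has $t$ positive components. For any subset of them, remove one unit from each member and remove equally many negative units. This yields $2^t$ distinct good vectors, so $t\le\log_2K$. The same argument applies to the negative components. □

### 2.2 Numbering of the Variables

Discard a variable $i$, fixing $y_i=0$, if for neither sign $\sigma$ it is among the $K+h$ variables with the smallest $G_i(\sigma)$. No good vector is lost. If a good vector had $\sigma y_i>0$ for such an $i$, then by Lemma 2.1 one unit could be moved from $i$ to any of $K$ variables outside the support, each move lowering the cost.

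Number the remaining variables as follows. At an odd step take the unnumbered variable with the smallest $G_i(1)$, and at an even step take the one with the smallest $G_i(-1)$. Then

$$
G_i(\sigma)<\infty\quad\Longrightarrow\quad \bigl|\{k<i: G_k(\sigma)<G_i(\sigma)\}\bigr|\ge\lfloor (i-1)/2\rfloor. \tag{2.2}
$$

Linear-time selection followed by sorting accomplishes this in $O(n+\min(n,K)\log K)$ time. If necessary, append dummy variables with range $\{0\}$ so that there are at least $M$ variables. We call the variables $1,\ldots,w$ *wide* and the others *narrow*.

**LEMMA 2.2.**

(1) *If $y$ is good and $i$ is narrow, then $|y_i|<h$.*

(2) *Let $r\in\{1,2\}$ and $\pi=\sum_{l=1}^r\sigma_le_{i_l}$, where the $i_l$ are narrow, and $\sigma_1=\sigma_2$ if $i_1=i_2$. At most $K\prod_{l=1}^r(4h/i_l)$ good vectors $y$ satisfy $\pi\sqsubseteq y$.*

PROOF. Let $y$ be good, $i>w$, and $\sigma y_i>0$. Call $k$ a *substitute* for $i$ if $y_k=0$ and $G_k(\sigma)<G_i(\sigma)$. By (2.2) and Lemma 2.1, even after any one variable is excluded, the number of substitutes is at least

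$$
\lfloor(i-1)/2\rfloor-h-1\ \ge\ i/4\ \ge\ h .
$$

(1) Suppose that $|y_i|\ge h$, and fix $h$ substitutes. For each subset of them, move one unit from $i$ to each member. This gives $2^h>K$ good vectors, a contradiction.

(2) For each $y$ in question choose distinct substitutes $k_l$ for the $i_l$. There are at least $\prod_l(i_l/4)$ choices, and each gives a good vector $y'=y-\pi+\sum_l\sigma_le_{k_l}$. The $k_l$ belong to the support of $y'$, and together with $y'$ they determine $y$. Hence each good vector arises at most $h^r$ times. □

### 2.3 Ranks and Weights

Let $\mathcal A$ be a set of vectors. The *rank* of $u\in\mathcal A$ is the number of members of $\mathcal A$ that have sum $s(u)$ and cost at most $G(u)$. Its *weight* $\omega_{\mathcal A}(u)$ is its rank multiplied by $1+|s(u)|$. For $Y\ge1$,

$$
\bigl|\{u\in\mathcal A:\omega_{\mathcal A}(u)\le Y\}\bigr|\le\sum_{|s|<Y}\frac{Y}{1+|s|}=O(Y\log 2Y). \tag{2.3}
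$$

The next lemma shows that two parts of a good vector cannot both have large weight, provided that a sufficiently large component is left between them.

**LEMMA 2.3.** *Let $I$, $I'$, and $\{q\}$ be disjoint sets of variables, and let $\mathcal A$ and $\mathcal A'$ be sets of vectors on $I$ and on $I'$, respectively. Suppose that $u+u'+ve_q$ is good, where $u\in\mathcal A$, $u'\in\mathcal A'$, $v\ne0$, and $|s(u)|,|s(u')|\le3h|v|$. Then*

$$
\omega_{\mathcal A}(u)\,\omega_{\mathcal A'}(u')\le H .
$$

PROOF. Let $a$ and $b$ be the ranks of $u$ and $u'$. Replacing $u$ and $u'$ by members of $\mathcal A$ and $\mathcal A'$ with the same sums and no greater costs gives $ab$ good vectors. Each consists of three parts, on $I$, $I'$, and $\{q\}$, whose sums are $s(u)$, $s(u')$, and $v$. Rename these sums $s_1,s_2,s_3$ so that $|s_1|\le|s_2|\le|s_3|$. They add up to zero, so $s_1s_2\ge0$ and $|s_3|=|s_1|+|s_2|$.

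Choose integers $\delta_l$ with $0\le\delta_l\le|s_l|/(2h)$ for $l=1,2$, and put $\delta_3=\delta_1+\delta_2$. Then $\delta_3\le|s_3|/(2h)$. If $\delta_l>0$, Lemma 2.1 shows that part $l$ has a component with the sign of $s_l$ and magnitude at least $|s_l|/h>\delta_l$. Reduce the magnitude of the first such component by $\delta_l$.

The resulting vector is balanced, and therefore good. Its support is unchanged. It determines the $\delta_l$ through the sums of its parts, and it determines the original vector once the altered components in $I$ and $I'$ are named. So it arises at most $h^2$ times. There are at least $(1+|s_l|)/(2h)$ choices for each of $\delta_1$ and $\delta_2$, and consequently

$$
ab\,(1+|s_1|)(1+|s_2|)\le4h^4K .
$$

Either $s_1,s_2$ are $s(u),s(u')$ in some order, or they are $v$ and one of these. In both cases the hypothesis gives $(1+|s(u)|)(1+|s(u')|)\le3h(1+|s_1|)(1+|s_2|)$. □

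### 2.4 Two Standard Subroutines

The first subroutine is the weighted median search used in [11, 13].

**LEMMA 2.4.** *Consider $t$ increasing sequences of total length $K^{O(1)}$, whose terms can be accessed and compared in $\tilde O(1)$ time. Let $\theta$ be an unknown number, and suppose that we can test whether a given term is less than $\theta$. Then the number of terms less than $\theta$ can be found for every sequence with $O(\log K)$ tests and $\tilde O(t)$ further time.*

PROOF. Maintain the interval of undecided terms in each sequence. Test the weighted median of the middle terms of these intervals, using the interval lengths as weights. Whatever the answer, intervals of at least half the total weight lose at least half their terms. So a quarter of the undecided terms are settled in each round. □

A *box* is a set of vectors on some of the wide variables, obtained by confining each component to an interval within its range. The second subroutine is Lawler's procedure [16].

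**LEMMA 2.5.** *For $1\le a\le K^{O(1)}$, the $a$ cheapest vectors with a prescribed sum in a given box (all of them, if there are fewer) can be listed in order in $\tilde O(a)$ time.*

PROOF. By convexity, the cheapest vector is obtained from the lower corner of the box by taking the required number of smallest increments $G_i(v+1)-G_i(v)$. The increments form at most $w$ increasing sequences of length at most $2K$. Lemma 2.4 locates the last increment to be taken, each test being a count by binary search. This takes $\tilde O(1)$ time.

Keep a priority queue of disjoint boxes, keyed by their cheapest vectors with the prescribed sum. After reporting the cheapest vector $u$ of a box, divide the rest of that box into at most $2w$ boxes, according to the first component that differs from $u$ and the sign of the difference. Each report therefore takes $\tilde O(1)$ time. □

## 3. *An Outline of the Algorithm*

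The algorithm has two stages. Routine COVER places the good vectors, together with some others, in implicitly represented sorted lists and matrices. Routines COUNT, REPORT, and SELECT then search these without expanding them.

A *chain* is a sequence of entries with increasing values. A matrix with distinct entries is *single-crossing* if the outcome of comparing any two columns changes at most once from the first row to the last, and the same holds with rows and columns exchanged. Submatrices and transposes inherit this property.

An entry is either *proper* or *void*. A proper entry represents a balanced vector, and its value is the cost of that vector. The value of a void entry exceeds a known threshold that lies above all costs. A *cover* is a collection of chains and matrices with the following properties.

- **(C1)** Distinct proper entries represent distinct vectors, and every good vector is represented.
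- **(C2)** There are $\tilde O(K^{2/3})$ chains, each of length $\tilde O(K)$.
- **(C3)** There are $\tilde O(1)$ matrices. Each is single-crossing, and its dimensions $n_1\times n_2$ satisfy $n_1,n_2=\tilde O(K^{2/3})$ and $n_1n_2=\tilde O(K)$.
- **(C4)** Given their positions, two entries can be compared in $\tilde O(1)$ time, and a proper entry can be turned into a *record* in constant time.

A record describes a vector as the sum of at most two stored vectors, given by pointers, and at most two multiples of unit vectors. It also contains the objective value. A stored vector is kept as a sorted list of its $O(\log K)$ nonzero components, along with its sum and its value of $\sum_i g_i$.

By (C1), the $k$th smallest entry of a cover represents $x^k-x^*$ for every $k\le K$ for which $x^k$ exists. By (C2) and (C3), a cover can be searched in $\tilde O(K^{2/3})$ time.

The construction follows one principle. If a part of a good vector has $B$ cheaper replacements, then the remaining part is among the $K/B$ cheapest of its kind. We therefore scan a vector from its last component toward its first, and cut it as soon as the scanned part has enough replacements. When the cut falls among the narrow variables, the two parts have small sums and can be joined in chains. When it falls among the wide variables, their sums may be large. We then reserve one wide variable to balance them, and the convexity of its cost produces a single-crossing matrix.

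## 4. *Algorithm COVER*

### 4.1 Suffixes on the Narrow Variables

For each $j>w$ we define disjoint sets $\mathcal S_j$ and $\mathcal R_j$ of vectors on the variables numbered at least $j$. The scan continues past a member of $\mathcal S_j$ and stops at a member of $\mathcal R_j$.

For $j>m$ let $\mathcal S_j=\{0\}$. For $m<j\le M$ let $\mathcal R_j$ consist of the vectors $ve_j$ with $0<|v|<h$. For $j>M$ let it consist of those of $\pm e_j$ that are within range.

For $j=m,m-1,\ldots,w+1$, form as candidates the vectors $u+ve_j$ with $u\in\mathcal S_{j+1}$ and $|v|<h$ that have at most $h$ nonzero components. Put the candidates of rank at most $B$ in $\mathcal S_j$, and put the other candidates in $\mathcal R_j$. All their sums lie strictly between $-h^2$ and $h^2$, so $|\mathcal S_j|\le2h^2B$. Hence all the sets with $j\le M$ are built in $\tilde O(B^2)$ time. Write $\mathcal S=\mathcal S_{w+1}$.

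**LEMMA 4.1.** *Every vector $y$ satisfies at most one of the conditions*

$$
y_{\ge j}\in\mathcal R_j\quad(j>w),\qquad\qquad y_{>w}\in\mathcal S .
$$

*A good vector satisfies exactly one.*

PROOF. If $y_{\ge j}\in\mathcal R_j\cup\mathcal S_j$, then $y_{\ge k}\in\mathcal S_k$ for all $k>j$. Since $\mathcal R_k$ and $\mathcal S_k$ are disjoint, the first assertion follows.

Let $y$ be good. Suppose that its last nonzero component has index $j>m$. Then $|y_j|<h$ by Lemma 2.2(1). If $|y_j|\ge2$, Lemma 2.2(2) with $i_1=i_2=j$ gives $j^2\le16h^2K\le M^2$. Thus $y_{\ge j}\in\mathcal R_j$.

Otherwise $y_{>m}=0$. For $w<j\le m$, Lemmas 2.1 and 2.2(1) show that $y_{\ge j}$ is a candidate whenever $y_{\ge j+1}\in\mathcal S_{j+1}$. So the scan either stops in some $\mathcal R_j$ or reaches $\mathcal S$. □

### 4.2 Vectors Cut at a Narrow Variable

We next tabulate the prefixes that can precede a member of some $\mathcal R_j$. Let $\mathcal P_w=\mathcal L_w$ contain, for each sum $s$ with $|s|<h^2$, the $M$ cheapest vectors with that sum on the wide variables. These are found by Lemma 2.5.

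For $i=w+1,\ldots,M$, form as candidates the vectors $u+ve_i$ with $u\in\mathcal P_{i-1}$ and $|v|<h$ that have at most $h$ nonzero components and a sum of magnitude less than $h^2$. Let $\mathcal P_i$ consist of the candidates of rank at most $M/i$. Let $\mathcal L_i$ consist of all candidates with $v\ne0$. Since $\sum_{i\le M}M/i=\tilde O(M)$, the total size of these sets and the time to build them are $\tilde O(M)$.

**LEMMA 4.2.** *If $y$ is good and $y_{\ge j}\in\mathcal R_j$, then $y_{<j}\in\mathcal L_i$ for some $i$ with $w\le i<j$ and $i\le M$.*

PROOF. For $w\le k<j$, let $\rho_k$ be the rank of $y_{\le k}$ among all vectors on $\{1,\ldots,k\}$. Replacing this prefix yields $\rho_k$ good vectors. If $j\le m$, we may independently replace $y_{\ge j}$ by any of the $B$ cheaper members of $\mathcal S_j$ with the same sum. If $j>m$, then $y_j\ne0$ and $j>B$. In either case $|s(y_{\le k})|=|s(y_{>k})|<h^2$ by Lemmas 2.1 and 2.2(1).

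Suppose first that $y_{<j}$ has no nonzero narrow component. If $j\le m$, then $\rho_wB\le K$. If $j>m$, then $\rho_w\le4hK/j$ by Lemma 2.2(2). In both cases $\rho_w\le M$, so $y_{<j}\in\mathcal L_w$.

Otherwise let $i>w$ be the index of the last nonzero component of $y_{<j}$, and let $w\le k<i$. The replacements just described leave $y_i$ unchanged. Lemma 2.2(2) therefore gives

$$
\rho_kB\le\frac{4hK}{i}\quad\text{if } j\le m,\qquad\qquad \rho_k\le\frac{16h^2K}{ij}\quad\text{if } j>m .
$$

In both cases $\rho_k\le M/i$. Since $\rho_k\ge1$, we have $i\le M$. Induction on $k$ shows that $y_{\le k}\in\mathcal P_k$ for $w\le k<i$, and hence $y_{<j}=y_{\le i}\in\mathcal L_i$. □

We put in the cover all balanced vectors $u+u'$ with $u\in\mathcal L_i$, $u'\in\mathcal R_j$, and $i<j$. Such a vector determines $j$ by Lemma 4.1, and the sets $\mathcal L_i$ are disjoint. So no vector is repeated.

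These vectors are arranged in chains as follows. Build a balanced binary tree of intervals over $\{w+1,\ldots,M\}$. For each interval $J$ of the tree and each sum, sort the members of $\bigcup_{j\in J}\mathcal R_j$ with that sum into an array. The set $\{i+1,\ldots,M\}$ is a disjoint union of $O(\log K)$ tree intervals. Thus each $u\in\mathcal L_i$ contributes $O(\log K)$ chains, each obtained by adding $u$ to the members of one array.

For $j>M$ we use two more arrays, one for each sign $\sigma$, listing the vectors $\sigma e_j$ in order of cost. The sorting in Section 2.2 supplies them. Each $u$ with $s(u)=-\sigma$ contributes one further chain, which we call an *outer chain*.

There are $\tilde O(M)$ chains in all, and each is represented by a pair of pointers.

### 4.3 Classification of the Wide Part

It remains to cover the good vectors with $y_{>w}\in\mathcal S$. Every vector added from now on has this property, so by Lemma 4.1 it does not occur in Section 4.2.

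The vectors with $y_{\le w}=0$ are the balanced members of $\mathcal S$. Each is made a chain of length one.

If $y_{\le w}\ne0$, let $\mu$ be the largest power of two not exceeding $\max_{i\le w}|y_i|$. Let $q$ be the first index with $|y_q|\ge\mu$, and let $\sigma$ be the sign of $y_q$. The wide parts with given $(\mu,q,\sigma)$ form the box

$$
D:\qquad |y_i|<\mu\ \ (i<q),\qquad \mu\le\sigma y_q<2\mu,\qquad |y_i|<2\mu\ \ (q<i\le w). \tag{4.1}
$$

These boxes are disjoint, and there are $\tilde O(1)$ of them because $\mu\le K$. We treat each nonempty one separately.

### 4.4 Boxes with $\mu\ge hB$

Let $y$ be good with $y_{\le w}\in D$. Its components of sign $-\sigma$ have total magnitude at least $hB$, so one of them has magnitude at least $B$. Since $B\ge h$, Lemma 2.2(1) shows that this component is wide.

Let $D_p\subseteq D$ be the box in which $p$ is the first index with $-\sigma y_p\ge B$. It suffices to treat the disjoint boxes $D_p$. Put $\Delta=\sigma(e_q-e_p)$, and define two boxes of *base points*,

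$$
D_p'=\{u\in D_p:\sigma u_q=\mu\},\qquad D_p''=\{u\in D_p:\sigma u_q>\mu,\ -\sigma u_p=B\}.
$$

Each member of $D_p$ has a unique expression $u+t\Delta$ with $u$ a base point and $t\ge0$. Distinct base points lie on distinct lines of direction $\Delta$.

Take either box of base points and any $s$ with $|s|<h^2$. For each pair $(a,b)$ with $ab\le B^2$, let $u$ be the $a$th cheapest vector of sum $-s$ in that box, and let $u'$ be the $b$th cheapest member of $\mathcal S$ of sum $s$. If both exist, create the chain

$$
u+u'+t\Delta,\qquad t=0,1,2,\ldots, \tag{4.2}
$$

continued as long as $u+t\Delta\in D_p$. Its costs increase because both affected components grow in magnitude. There are $\tilde O(B^2)$ such chains, and by Lemma 2.5 they are constructed in $\tilde O(B^2)$ time.

**LEMMA 4.3.** *The chains* (4.2) *contain every good vector with $y_{\le w}\in D$ and $y_{>w}\in\mathcal S$, and they contain no vector twice.*

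PROOF. The second assertion follows from the uniqueness of base points. Write a good vector as $u+u'+t\Delta$, where $u$ has rank $a$ in its box of base points and $u'$ has rank $b$ in $\mathcal S$. Then $u+u'$ is good. Replacing its two parts gives $ab$ good vectors, on distinct lines of direction $\Delta$.

In each of them, components $p$ and $q$ have magnitude at least $B$. Subtracting $t'\Delta$ for $0\le t'<B$ therefore gives $B$ good vectors on each line. Thus $abB\le K$, and so $ab\le B^2$. □

### 4.5 Boxes with $\mu<hB$

Here we continue the scan through the wide variables, skipping $q$. Start with $\mathcal T_{w+1}=\mathcal S$, and let $k=w,w-1,\ldots,1$. If $k=q$, put $\mathcal T_k=\mathcal T_{k+1}$. Otherwise let

$$
\mathcal C_k=\{u+ve_k: u\in\mathcal T_{k+1},\ v\text{ is allowed for component }k\text{ by }D\},
$$

and let $\mathcal T_k$ consist of the members of weight at most $B$ in $\mathcal C_k$. By (2.3) and the bound on $|\mathcal S|$, every $\mathcal T_k$ has size $\tilde O(B)$. At most $4hB$ values of $v$ are allowed, so $|\mathcal C_k|=\tilde O(B^2)$. The weights are computed by sorting.

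Let $D_q^{\circ}$ be the interval allowed for component $q$ by $D$. For each $u'\in\mathcal T_1$ with $-s(u')\in D_q^{\circ}$, make $u'-s(u')e_q$ a chain of length one.

For $k\ne q$, let $\mathcal A_k$ be the box on $\{1,\ldots,k-1\}\setminus\{q\}$ with the bounds of $D$. For each $X\in\{B,2B,4B,\ldots\}$ with $X<H$, define

$$
\mathcal U_{k,X}=\{u\in\mathcal A_k:\omega_{\mathcal A_k}(u)\le H/X\},\qquad
\mathcal V_{k,X}=\{u'\in\mathcal C_k:X<\omega_{\mathcal C_k}(u')\le2X\}.
$$

By (2.3) and the bound on $|\mathcal C_k|$,

$$
|\mathcal U_{k,X}|=\tilde O(K/X),\qquad |\mathcal V_{k,X}|=\tilde O(\min(X,B^2)). \tag{4.3}
$$

The set $\mathcal U_{k,X}$ is constructed in $\tilde O(K/X)$ time by applying Lemma 2.5 to each sum $s$ with $1+|s|\le H/X$.

When both sets are nonempty, form a matrix with rows $\mathcal U_{k,X}$ and columns $\mathcal V_{k,X}$, each arranged in nondecreasing order of sums. Put $v=-s(u)-s(u')$. The entry $(u,u')$ is proper if $v\in D_q^{\circ}$, and it then represents $u+u'+ve_q$. Otherwise it is void. In both cases its value is

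$$
G(u)+G(u')+\Gamma(v),\qquad \Gamma(v)=g_q(\bar v)+\Omega\,|v-\bar v|+\varepsilon^qv(2v-1), \tag{4.4}
$$

where $\bar v$ is the point of $D_q^{\circ}$ nearest to $v$, and $\Omega$ is sufficiently large. Like $\varepsilon$, the number $\Omega$ is symbolic, and its coefficient is compared first. The function $\Gamma$ is convex on the integers and agrees with $G_q$ on $D_q^{\circ}$. The threshold $\Omega/2$ separates proper entries from void ones.

**LEMMA 4.4.** *These matrices satisfy* (C3). *Together with the chains of length one, they represent every good vector with $y_{\le w}\in D$ and $y_{>w}\in\mathcal S$, and they represent no vector twice.*

PROOF. There are $\tilde O(1)$ pairs $(k,X)$. The bounds on the dimensions follow from (4.3) and $X\ge B$.

Distinct entries of a matrix differ in the coefficient of some power of $\varepsilon$. In row $u$, the difference between columns $u_1'$ and $u_2'$ is a constant plus

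$$
\Gamma(-s(u)-s(u_1'))-\Gamma(-s(u)-s(u_2')).
$$

By convexity this is a monotone function of $s(u)$, so the sign of the difference changes at most once. The argument for two rows is the same.

Let $y$ satisfy $y_{\le w}\in D$ and $y_{>w}\in\mathcal S$, and put $\hat y=y-y_qe_q$. By construction, either $\hat y\in\mathcal T_1$, or there is exactly one $k\ne q$ with $\hat y_{\ge k}\in\mathcal C_k\setminus\mathcal T_k$, and these alternatives exclude each other. In the second case the weight of $\hat y_{\ge k}$ determines $X$. So $y$ is represented at most once.

Suppose now that $y$ is good. In the first case it forms a chain of length one. In the second case put $u=\hat y_{<k}$ and $u'=\hat y_{\ge k}$. Lemma 2.1 and (4.1) give

$$
|s(u)|\le2h\mu\le2h|y_q|,\qquad |s(u')|\le|s(u)|+|y_q|\le3h|y_q| .
$$

Hence $\omega_{\mathcal A_k}(u)\,\omega_{\mathcal C_k}(u')\le H$ by Lemma 2.3. Since $\omega_{\mathcal C_k}(u')>B$, we have $u'\in\mathcal V_{k,X}$ for one of the permitted values of $X$, and then $\omega_{\mathcal A_k}(u)<H/X$. Thus $(u,u')$ is an entry representing $y$. □

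**THEOREM 4.5.** *Given $x^*$, COVER constructs a cover in $O(n+\min(n,K)\log K)+\tilde O(K^{2/3})$ time and $O(n)+\tilde O(K^{2/3})$ space.*

PROOF. Lemmas 4.1–4.4 give (C1) and (C3). The chains were counted as they were introduced. Each has length $\tilde O(K)$, because $O(K)$ variables remain after Section 2.2 and each range contains at most $2K+1$ values. This gives (C2). Every entry is described by two stored vectors and at most two further components, which gives (C4).

Sections 2.1 and 2.2 and the two arrays for the outer chains take $O(n+\min(n,K)\log K)$ time and $O(n)$ space, apart from the dummy variables. Everything else takes $\tilde O(K^{2/3})$ time and space. □

## 5. *Algorithms COUNT, REPORT, and SELECT*

We now show how to search a cover. The main step is to convert the relevant part of each matrix into a small number of chains. All matrices in this section have dimensions $K^{O(1)}$, and their entries can be compared in $\tilde O(1)$ time.

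### 5.1 Partition of a Matrix into Panels

A *panel* consists of an interval of rows and an array of columns. The columns need not be in their original order. The *width* of a panel is the length of the array.

**LEMMA 5.1.** *Let $d\ge1$ be an integer. In $\tilde O(n_1+n_2+n_2^2/d)$ time, an $n_1\times n_2$ single-crossing matrix can be partitioned into panels with the following properties.*

(1) *In each row of a panel, the entry in position $k$ is smaller than the entry in position $k'$ whenever $k'-k\ge2d-1$.*

(2) *Each row of the matrix meets $O(\log K)$ panels.*

(3) *The total width of the panels is $\tilde O(n_2+n_2^2/d)$.*

PROOF. We recurse on an interval $I$ of rows and a set $S$ of columns, starting with the whole matrix. Two columns *cross in $I$* if the first and last rows of $I$ order them differently. Sort $S$ by each of these two rows. For each column, count the members of $S$ that cross it, by counting inversions with merge sort. This takes $\tilde O(|S|)$ time.

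The columns with fewer than $d$ crossings, ordered by the first row of $I$, form a panel with $I$. The other columns, if any, are passed to both halves of $I$. There are no crossings when $|I|=1$. So the panels partition the matrix, and (2) holds.

The intervals at one depth of the recursion are disjoint, and a pair of columns crosses in at most one of them. Therefore at most $2\binom{n_2}{2}/d\le n_2^2/d$ columns are passed on at each depth, counted over all intervals. This proves (3) and the time bound.

For (1), suppose that positions $k<k'$ are out of order in some row of a panel. Their columns cross in $I$, by the single-crossing property. Each intervening column is out of order with at least one of the two in that row, and so crosses it in $I$. The crossing counts of the two columns therefore add up to at least $k'-k+1$. They add up to at most $2(d-1)$, so $k'-k\le2d-3$. □

When $d=1$, every row of every panel is a chain.

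### 5.2 Conversion of Marked Blocks into Chains

Apply Lemma 5.1 to each matrix of the cover, with

$$
d=\bigl\lceil(n_2^2/n_1)^{2/3}\bigr\rceil .
$$

Then both $n_2^2/d$ and $n_1\sqrt d$ are at most $n_1+(n_1n_2)^{2/3}$. By (C3),

$$
n_1+n_2+n_2^2/d+n_1\sqrt d=\tilde O(K^{2/3}). \tag{5.1}
$$

Divide the column array of each panel into consecutive *blocks* of $2d$ columns, the last of which may be shorter. In a row of a panel, the first entry of each block is its *leader*. Lemma 5.1(1) shows that the leaders in a row form a chain, and also that

$$
\begin{aligned}
&\text{every entry in a block numbered at most } t-2 \text{ is smaller than leader } t,\\
&\text{every entry in a block numbered at least } t+2 \text{ is larger than leader } t+1.
\end{aligned}\tag{5.2}
$$

There are $\tilde O(K^{2/3})$ chains of leaders in all.

**LEMMA 5.2.** *Suppose that $O(1)$ blocks are marked in each row of each panel. In $\tilde O(K^{2/3})$ time, the marked entries can be partitioned into $\tilde O(K^{2/3})$ chains, each given by a column and an array of rows.*

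PROOF. Consider a block of width $b\le2d$ that is marked in $r$ rows. Divide these rows into groups of $\lceil\sqrt d\rceil$, with at most one smaller group. A group of $t$ rows and the $b$ columns, both taken in their original order, form a single-crossing matrix. Apply Lemma 5.1 to its transpose, with parameter $1$. This partitions it into $\tilde O(b)$ chains in $\tilde O(b+t^2)$ time.

Each full group costs $\tilde O(d)$, and the smaller group costs $\tilde O(b+r\sqrt d)$. So the block costs $\tilde O(b+r\sqrt d)$ in all. Over one matrix, the values of $b$ add up to $\tilde O(n_2+n_2^2/d)$ by Lemma 5.1(3), and the values of $r$ add up to $\tilde O(n_1)$ by Lemma 5.1(2). The result follows from (5.1). □

### 5.3 The Three Routines

Let COUNT$(\tau)$ be the number of entries with value at most $\tau$. Let REPORT$(\tau,\tau')$ produce records for the entries with values in $(\tau,\tau']$, where $\tau'\le\Omega/2$. Let SELECT$(k)$ be the $k$th smallest entry, where $k$ is at most the number of proper entries. The thresholds used are values of entries, $-\infty$, and $\Omega/2$.

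**THEOREM 5.3.** *For any collection of chains and matrices satisfying* (C2)–(C4), *COUNT and SELECT take $\tilde O(K^{2/3})$ time. REPORT takes $\tilde O(K^{2/3})$ time plus constant time for each record produced.*

PROOF. For COUNT, find by binary search the number $t$ of leaders at most $\tau$ in each row of each panel. Mark blocks $t-1$, $t$, and $t+1$, where they exist. By (5.2), all earlier blocks are counted in full and all later blocks are not counted. Convert the marked entries into chains by Lemma 5.2. Binary searches in these chains and in the original chains complete the count.

For REPORT, mark blocks in this way for both thresholds. In each row of a panel, every unmarked block lies entirely inside or entirely outside $(\tau,\tau']$, and those inside are consecutive. In each chain, the desired entries form an interval, which is found by binary search. Thus $\tilde O(K^{2/3})$ intervals contain exactly the desired entries, and (C4) produces their records.

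For SELECT, let $\theta$ be the unknown $k$th smallest value. Then $\tau<\theta$ if and only if COUNT$(\tau)<k$. Use this test in Lemma 2.4 on the chains of leaders. This gives the number $t$ of leaders less than $\theta$ in each row of each panel. By (5.2), an entry of that row with value $\theta$ can only be in block $t-1$, $t$, or $t+1$.

Mark these blocks and convert them into chains. Apply Lemma 2.4 again, to the resulting chains and the original chains. This finds in each chain the first entry, if any, that is at least $\theta$. The smallest of these has value $\theta$. Altogether COUNT is called $O(\log K)$ times, and the other work takes $\tilde O(K^{2/3})$ time. □

## 6. *Time and Space of the Entire Algorithm*

Choose a constant $c_0$ such that the terms $\tilde O(K^{2/3})$ in Theorems 4.5 and 5.3 are $O(K^{2/3}\log^{c_0}K)$, and put $Z=\lceil K^{2/3}\log^{c_0}K\rceil$. Note that $Z=O(K)$. The solutions are listed in batches of size $Z$.

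```
   Procedure KLIST(P, K);
   begin
1     find an optimal solution x*; call COVER;
2     K' ← min(K, COUNT(Ω/2));  k ← 0;  τ ← −∞;
3     while k < K' do
      begin
4        k ← min(k + Z, K');  τ' ← the value of SELECT(k);
5        L ← REPORT(τ, τ');
6        sort L by objective value, output it, and discard it;
7        τ ← τ'
      end
   end KLIST;
```

By (C1), $K'$ is the number of good vectors. Thus if $P$ has fewer than $K$ feasible solutions, line 2 finds how many there are. In that case the following theorem applies to the solutions that exist.

**THEOREM 6.1.** *In the model of Section 1, there are deterministic algorithms with the following bounds, where $c$ is an absolute constant.*

(1) *After $O(T^*+\min(n,K)\log K+K^{2/3}\log^cK)$ preprocessing time, the solution $x^k$ can be found for any given $k\le K$ in $O(K^{2/3}\log^cK)$ time. All answers refer to one fixed way of breaking ties. The working space is $O(n+K^{2/3}\log^cK)$.*

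(2) *The solutions $x^1,\ldots,x^K$ can be listed in order in $O(T^*+K\log K)$ time and $O(n+K^{2/3}\log^cK)$ working space.*

(3) *A set of $K$ best solutions can be found, in no particular order, in $O(T^*+K)$ time and $O(n+K)$ space.*

*In* (1) *and* (2), *a solution is given by its objective value and the $O(\log K)$ components in which it differs from $x^*$. In* (3), *it is given by a record of constant size, from which these components can be read in $O(\log K)$ time.*

PROOF. Take $c=c_0$.

(1) Construct the cover and call SELECT$(k)$. The bounds follow from Theorems 4.5 and 5.3.

(2) Run KLIST. Proper entries have distinct values, so each execution of line 5 returns exactly the next batch of at most $Z$ good vectors. The order of costs refines the order of objective values, so the output is in nondecreasing order of $z$.

Line 1 takes $O(T^*+K\log K)$ time. There are at most $\lceil K/Z\rceil$ batches, and lines 4 and 5 take $O(Z)$ time for each, hence $O(K)$ in total. Line 6 compares only the real objective values stored in the records. Sorting the records and expanding them into lists of components therefore takes $O(K\log K)$ time in total. Only the cover, the workspace of one call, and one batch are held at any time.

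(3) The only step of COVER whose time may exceed $O(n+K)$ is the sorting in Section 2.2. To number the first $M$ variables, we need only the $M$ smallest values of $G_i(\sigma)$ for each sign. These are selected and sorted in $O(n)+\tilde O(M)$ time. The order of the later variables is used by the algorithm only in the outer chains. Hence the cover without its outer chains can be constructed in $O(n+K)$ time. By Theorem 5.3, we can obtain records for its $K$ smallest proper entries, or all of them if there are fewer, in $O(K)$ time.

The vectors in the outer chains are the sums $u+u'$ with

$$
u\in\Bigl\{u\in\bigcup_i\mathcal L_i: s(u)=-\sigma\Bigr\},\qquad u'\in\{\sigma e_j: j>M,\ G_j(\sigma)<\infty\},
$$

for the two signs $\sigma$. Their objective values are additive in $u$ and $u'$. Given unsorted collections $A$ and $A'$ of numbers, $K$ smallest pairwise sums can be selected deterministically in $O(|A|+|A'|+K)$ time [14, Section 5.1]; see also [10]. Applying this for each sign takes $O(n+K)$ time.

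We now have at most $3K$ records of distinct feasible solutions, which include $K$ best entries of each of the three parts of the cover. Linear-time selection by objective value gives $K$ best entries of the whole cover. By (C1), these are $K$ best solutions of $P$. □

The dependence on $K$ in part (3) is optimal, since $K$ records must be written. We do not claim that the exponent $2/3$ in part (1) is optimal, but it has a natural explanation. Given real numbers $a_1,\ldots,a_n$, take $N=3$ and $f_i(v)=a_iv+Av(v-1)$ with $A>3\max_i|a_i|$. The first $\binom n3$ solutions are then the triples of distinct indices, ordered by their sums. Binary search on $K$ decides whether some triple sums to zero, which is the 3SUM problem.

Consequently, an algorithm that finds $x^K$ in $\tilde O(T^*+n+K^\alpha)$ time, with $\alpha\ge1/3$, solves 3SUM on real inputs in $n^{3\alpha}\log^{O(1)}n$ time. The exponent $2/3$ corresponds to the classical quadratic bound for 3SUM. Any smaller exponent would give a truly subquadratic algorithm, and such algorithms have been found only recently [3]. Whether their methods extend to problem $P$ is left open.
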